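# On the Complexity of Minimum Inference of Regular Expressions with Negation

Claude

*Autonomous unpublished manuscript*

Over every sufficiently large fixed alphabet, it is *NP*-hard under randomized reductions to find a smallest regular expression with negation that agrees with a sample, even if the sample classifies every string up to a given length. Over two letters the same holds if a small power of the number of strings may be left unclassified. This answers, for randomized reductions, a question of Angluin (1978).

## 1. Introduction

Suppose that the data given to an inference procedure classify every string up to some length. Such a sample is called uniform-complete. We ask whether a smallest description of it can be found efficiently. When the descriptions are deterministic automata, it can.

THEOREM 1 (Trakhtenbrot and Barzdin, 1973). *From a uniform-complete sample one can compute in polynomial time a deterministic automaton with the fewest states among those that agree with it.*

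Angluin (1978) showed that the problem becomes *NP*-hard if $x^\epsilon$ of the $x$ strings may be left out. For automata, then, the difficulty lies entirely in the missing data. She also considered regular expressions.

THEOREM 2 (Angluin, 1978). *Over two letters, it is NP-complete to decide whether a given sample agrees with some regular expression of at most a given size.*

The samples in her proof are very sparse, and the argument works by determining the shape of a smallest expression. She asked whether the theorem remains true when expressions may use negation. Negation can shorten an expression by a nonelementary amount (Stockmeyer, 1974). Lower bounds obtained through automata, such as those of Pitt and Warmuth (1993), therefore do not settle the question.

In Section 3 we show that, over a sufficiently large fixed alphabet, the problem with negation is *NP*-complete under randomized reductions *with no missing data at all*. Over $q$ letters it is hard even to approximate the minimum within a factor $(\log q)^{\Omega(1)}$. The result also covers star-free expressions and expressions with intersection. Thus Theorem 1 has no analog for these systems over such alphabets, unless $NP=ZPP$. In Section 4 we return to two letters and prove hardness within every constant factor, again under randomized reductions, for samples satisfying Angluin's density condition.

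Expressions with negation can simulate Boolean formulas of unrestricted depth, so the problem of Section 3 is akin to minimizing a formula or circuit from its full truth table. Such minimization is known to be *NP*-hard for disjunctive normal forms (see Allender et al., 2008) and, under randomized quasipolynomial reductions, for formulas of constant depth (Ilango, 2020). Ilango (2021) proved hardness for general formulas under the exponential time hypothesis. Hirahara and Ilango (2025) proved a conditional hardness theorem for circuits.

The work closest to ours is that of Hirahara (2022), who proved *NP*-hardness under randomized reductions for programs and circuits that need only agree with a *partial* function. We use his idea of concealing the classification of a string by secret sharing and random tables. Section 4 is essentially an adaptation of that idea. The main new step is the passage to complete samples.

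For nondeterministic automata, hardness on full truth tables was proved by Gruber and Holzer (2007). Results on regular expressions that rest on cryptographic or average-case assumptions appear in Gramlich and Schnitger (2007) and Attias et al. (2025).

## 2. Definitions

$U$ is an alphabet of $q\ge2$ letters and $\Lambda$ is the null string. A *factor* of $w$ is a contiguous substring, possibly $\Lambda$ or $w$ itself. We write $[n]=\{1,\dots,n\}$, and $\log$ has base two.

A *sample* is a finite set of nonnull strings, its *domain*, each marked positive or negative. It is presented as a list. It is *uniform-complete* if its domain consists of all nonnull strings of length at most $k$, for some $k$. A sample over $\{0,1\}$ is *$x^\epsilon$-incomplete* if its domain is obtained from such a set by deleting fewer than $(2^{k+1})^\epsilon$ strings.

An *ordinary expression* is built from letters by union $\vee$, concatenation, and star. A *generalized expression* may also use negation $\neg$, which denotes complement in $U^*$. We write $E\wedge F$ for $\neg(\neg E\vee\neg F)$. The *size* of an expression is its number of occurrences of letters, as in Angluin (1978). An expression $E$ *agrees with* a sample if its language $L(E)$ contains all the positive strings and none of the negative ones. A *formula* is a Boolean formula with binary AND and OR gates and negations.

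Distinguishing case (i) from case (ii) is *NP-hard under randomized reductions* if a probabilistic polynomial time algorithm maps every satisfiable instance of SAT to case (i) always, and every unsatisfiable instance to case (ii) with probability at least $2/3$. A polynomial time algorithm for such a problem would give $NP\subseteq coRP$, and hence $NP=ZPP$.

A *label cover instance* $G$ with $R$ labels is a regular bipartite graph with sides $V_0,V_1$ of $n$ vertices each, together with a map $\pi_e:[R]\to[R]$ for each edge $e$. A labeling $\varphi:V_0\cup V_1\to[R]$ satisfies $e=(u,v)\in V_0\times V_1$ if $\pi_e(\varphi(u))=\varphi(v)$. The *value* of $G$ is the largest fraction of edges satisfied by a labeling.

We use two published results.

FACT A (Arora et al., 1998; Raz, 1998; for regularity, Feige, 1998). *There is a constant $c_0>0$ such that, for every fixed $R\in\{7,7^2,\dots\}$, SAT reduces in polynomial time to distinguishing instances with $R$ labels and value $1$ from those of value at most $R^{-c_0}$.*

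The usual statement has a biregular graph with unequal sides. To equalize them, replace each vertex by as many copies as there are vertices on the other side, and join all copies of adjacent vertices. This preserves the value. Further copying makes $n$ as large as we wish.

FACT B (Reichardt, 2011, with Beals et al., 2001). *There is a constant $c_1\ge1$ such that every formula with $\ell$ leaves, regarded as a $\pm1$-valued function of $\pm1$-valued variables, is everywhere within $1/3$ of a real multilinear polynomial of degree at most $c_1\sqrt\ell$.*

Entropy $H$ and relative entropy are measured in natural units. The symbol $\|\cdot\|$ denotes the $\ell_1$ norm. Pinsker's inequality says that $\|\rho-\rho'\|^2$ is at most twice the relative entropy of $\rho$ with respect to $\rho'$. A random sign of mean $\beta$ has relative entropy between $\beta^2/2$ and $\beta^2$ with respect to a uniform sign.

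The notation $O(\cdot)$ hides absolute constants only. We always take $n$ to be sufficiently large in terms of all the fixed parameters.

## 3. Inference from Uniform-Complete Samples

THEOREM 3. *There is a constant $c$ such that the following holds for every $C\ge2$ and every fixed alphabet of $q\ge 2^{C^c}$ letters. Given a uniform-complete sample $S$ and an integer $t$, it is NP-hard under randomized reductions to distinguish the following cases:*

(i) *some expression of size at most $t$, using only $\vee$, $\wedge$ and concatenation, agrees with $S$;*

(ii) *no generalized expression of size at most $Ct$ agrees with $S$.*

*In particular, over such an alphabet, deciding whether a generalized expression of size at most $t$ agrees with a uniform-complete sample is NP-complete under randomized reductions.*

We first explain why a reduction for partial functions does not suffice. In such a reduction, random tables determine which strings are valid and what answer each valid string has. For a satisfiable instance, a small part of the tables is enough to compute the answers. Once the invalid strings are marked negative, however, an expression must also recognize validity, and this involves all of the tables in either case.

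We shall make the answers more expensive than validity, by taking each answer to be a product of $r$ signs. A formula for such a product uses each sign about $r$ times. We then need a lower bound that exceeds the information content of the tables, and that holds although star and concatenation let one subexpression be used at many places in a string. The point will be that all but one of these uses concern shorter strings. Over a large alphabet, shorter strings are comparatively few.

*Proof of Theorem 3.* Call an expression *reduced* if its syntax tree has no chain of more than seven unary operators. The first lemma is Kuratowski's closure-complement argument; compare Peleg (1984).

LEMMA 1. *Every generalized expression can be reduced, without changing its size, by identities valid for all languages. There are at most $\exp(O(s\log q))$ reduced expressions of size at most $s$.*

*Proof.* Write $\mathsf c$ for star and put $\mathsf i=\neg\mathsf c\neg$. Both operators are monotone and idempotent, and $\mathsf iX\subseteq X\subseteq\mathsf cX$. Hence
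$$\mathsf{ci}X=\mathsf{cii}X\subseteq\mathsf{cici}X\subseteq\mathsf{cci}X=\mathsf{ci}X.$$
It follows that $\mathsf c\neg\mathsf c\neg\mathsf c\neg\mathsf c=\mathsf c\neg\mathsf c$. Together with $\mathsf{cc}=\mathsf c$ and $\neg\neg X=X$, this shortens every chain of eight unary operators. A reduced expression of size at most $s$ has $O(s)$ nodes, which gives the count. ∎

Membership in *NP* follows. If $t$ exceeds the length of the input sample, the union of the positive strings will do; the empty set is the intersection of two distinct letters. Otherwise we guess a reduced expression and test each string in polynomial time by dynamic programming over its factors (Hopcroft and Ullman, 1979).

**A prediction problem.** Before defining any strings, we construct a family of questions whose answers are hard to guess. Fix constants $R$ and $r\ge1$, and put
$$\delta=R^{-c_0},\qquad g=2^{-56}\delta^{-1/2},\qquad \gamma=2^{-24},\qquad \zeta=2^{-5r}.$$
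We assume that $R$ is large enough that $g\ge4$. Let $G$ be a label cover instance with $R$ labels, let $\lambda\ge n^3$ be an integer, and put $h=n\lambda$.

The set of *cells* is $\Omega=(V_0\cup V_1)\times[R]\times[\lambda]$, so $|\Omega|=2Rh$. A *table* is a map from $\Omega$ to $\{\pm1\}$. A *key* is an $r$-tuple $\tau=(\tau_1,\dots,\tau_r)$ of tables.

A *probe* $p$ consists of an edge $e=(u,v)$ and indices $y_1,y_1',\dots,y_R,y_R'\in[\lambda]$. Applied to a table $\tau_i$, it gives the vector $z(p,\tau_i)\in\{\pm1\}^R$ with coordinates
$$z_\sigma(p,\tau_i)=\tau_i(u,\sigma,y_\sigma)\,\tau_i(v,\pi_e(\sigma),y'_\sigma).$$
A *test* is an $r$-tuple $a=(p_1,\dots,p_r)$ of probes, and we write
$$z(a,\tau)=(z(p_1,\tau_1),\dots,z(p_r,\tau_r)).$$
The symbols $\mathbb E_p$ and $\mathbb E_a$ denote uniform averages over all probes and all tests.

Let $A$ be a list of tests, in which repeated entries are regarded as distinct. A *question* is a pair $(a,\mu)$ with $a\in A$ and $\mu=(\mu_1,\dots,\mu_r)\in(\{\pm1\}^R)^r$. It is *valid* for $\tau$ if there are signs $b_1,\dots,b_r$ such that
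$$\mu_i=b_i\,z(p_i,\tau_i)\qquad(1\le i\le r).$$
Its *answer* is then $b_1\cdots b_r$. For each key, each test occurs in exactly $2^r$ valid questions.

A *predictor* $P$ assigns a sign to every question. We let $\operatorname{cor}(P,\tau)$ be the average, over the questions valid for $\tau$, of the predicted sign times the answer.

Call $f:(\{\pm1\}^R)^r\to[-1,1]$ *odd* if it changes sign whenever one of its $r$ arguments is negated. For a distribution $\rho$ on its domain, let $\operatorname{adv}(\rho)$ be the maximum of $\mathbb E_\rho f$ over odd $f$. For a distribution $\nu$ on keys, let $\operatorname{adv}(a,\nu)$ be this quantity for the distribution of $z(a,\tau)$ with $\tau\sim\nu$. Writing $\rho_0$ for the uniform distribution on $\{\pm1\}^R$, we have:

(a) $\operatorname{adv}$ is convex, takes values in $[0,1]$, and satisfies $|\operatorname{adv}(\rho)-\operatorname{adv}(\rho')|\le\|\rho-\rho'\|$;

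(b) $\operatorname{adv}(\rho_1\times\dots\times\rho_r)\le\prod_{i=1}^r\|\rho_i-\rho_0\|$;

(c) $\mathbb E_{\tau\sim\nu}\operatorname{cor}(P,\tau)\le\mathbb E_{a\in A}\operatorname{adv}(a,\nu)$ for every predictor $P$.

Item (a) is immediate. For (b), an odd function averages to zero in each argument under $\rho_0$, so each $\rho_i$ may be replaced by $\rho_i-\rho_0$ in computing its expectation. For (c), we have $\operatorname{cor}(P,\tau)=\mathbb E_{a\in A}f_a(z(a,\tau))$, where
$$f_a(z_1,\dots,z_r)=\mathbb E_{b\in\{\pm1\}^r}\,b_1\cdots b_r\,P\big(a,(b_1z_1,\dots,b_rz_r)\big)$$
is odd.

For $\beta:\Omega\to[-1,1]$ and a probe $p$ as above, let $\rho_p^\beta$ be the distribution on $\{\pm1\}^R$ with independent coordinates of means $\beta(u,\sigma,y_\sigma)\beta(v,\pi_e(\sigma),y'_\sigma)$.

LEMMA 2. *If $G$ has value at most $\delta$ and $\sum_\omega\beta(\omega)^2\le16gh$, then $\mathbb E_p\|\rho_p^\beta-\rho_0\|\le\gamma$.*

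*Proof.* Put $\psi(v,\sigma)=\mathbb E_y\beta(v,\sigma,y)^2$, so that $\sum_{v,\sigma}\psi(v,\sigma)\le16gn$. Let $D=64g/\gamma$, and call $v$ *heavy* if $\sum_\sigma\psi(v,\sigma)>D$. At most $\gamma n/4$ vertices are heavy. By regularity, at most a fraction $\gamma/4$ of the edges have a heavy endpoint. These edges contribute at most $\gamma/2$ to the average. Call the other edges *light*.

Label the vertices independently, giving each vertex $v$ that is not heavy the label $\sigma$ with probability at least $\psi(v,\sigma)/D$. The expected fraction of satisfied edges is at most $\delta$, so
$$\mathbb E_{e=(u,v)}\Big[\mathbf 1_{e\text{ light}}\sum_\sigma\psi(u,\sigma)\psi(v,\pi_e(\sigma))\Big]\le\delta D^2.$$
Pinsker's inequality gives
$$\|\rho_p^\beta-\rho_0\|^2\le2\sum_\sigma\beta(u,\sigma,y_\sigma)^2\beta(v,\pi_e(\sigma),y'_\sigma)^2.$$
By the Cauchy–Schwarz inequality, the light edges therefore contribute at most $\sqrt{2\delta}\,D=\sqrt2\cdot2^{-26}\le\gamma/2$. ∎

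Next we pass from independent entries to an arbitrary large set of keys. We use the familiar device of removing correlations by conditioning on a few random coordinates; see Raghavendra and Tan (2012).

LEMMA 3. *Suppose $G$ has value at most $\delta$. Let $I\subseteq[r]$ with $|I|\ge r/2$. Let $X$ be a set of keys that all have the same tables outside $I$, with*
$$|X|\ge\exp(-grh)\,2^{|I||\Omega|}.$$
*If $\nu$ is uniform on $X$, then $\mathbb E_a\operatorname{adv}(a,\nu)\le2\zeta$.*

*Proof.* Put $\ell=2Rr$. For $y\in[\lambda]$, let the *slice* $\tau[y]$ consist of the $n\ell$ entries of $\tau$ in cells with third coordinate $y$. For $\tau\sim\nu$ and independent uniform indices $y_1,y_2,\dots$, define
$$H_j=\mathbb E_{y_1,\dots,y_{j+1}}H\big(\tau[y_{j+1}]\ \big|\ \tau[y_1],\dots,\tau[y_j]\big).$$
Then $n\ell\ge H_0\ge H_1\ge\dots\ge0$. So we may fix $j\le n^2\ell$ with $H_j-H_{j+\ell}\le\ell/n$.

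Choose $y_1,\dots,y_j$ and a key of $X$ at random. Let $X'$ consist of the keys of $X$ that agree with it on these $j$ slices, and let $\nu'$ be uniform on $X'$. The average of $\nu'$ is $\nu$. Let $\beta_i(\omega)$ be the mean of $\tau_i(\omega)$ under $\nu'$.

Take $\ell$ further independent uniform indices. Under $\nu'$, compare the joint distribution of their slices with the product of its $\ell$ marginals. By the chain rule, the expected relative entropy is
$$\sum_{i=0}^{\ell-1}(H_j-H_{j+i})\le\ell^2/n.$$
A random test reads one entry from each of $\ell$ slices, whose indices are uniform and independent of one another and of the edges. By Pinsker's inequality, the distribution of $z(a,\tau)$ under $\nu'$ is thus at average distance at most $\ell\sqrt{2/n}$ from $\rho^{\beta_1}_{p_1}\times\dots\times\rho^{\beta_r}_{p_r}$. Using (a), (b), and the independence of the probes, we obtain
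$$\mathbb E_a\operatorname{adv}(a,\nu)\le\ell\sqrt{2/n}+\mathbb E_{X'}\min\Big\{1,\ \prod_{i=1}^r\mathbb E_p\|\rho_p^{\beta_i}-\rho_0\|\Big\}.\tag{1}$$

For fixed $y_1,\dots,y_j$, the possible sets $X'$ partition $X$ into at most $2^{n^3\ell^2}\le2^h$ classes. Hence $|X'|\ge\exp(-h)|X|$, except with probability at most $2^h\exp(-h)$. Subadditivity of entropy gives
$$\ln|X'|\le\sum_{i\in I}\sum_\omega\big(\ln2-\beta_i(\omega)^2/2\big).$$
Outside the exceptional event, therefore,
$$\sum_{i\in I}\sum_\omega\beta_i(\omega)^2\le2(gr+1)h\le4grh.$$
At most $r/4$ indices $i\in I$ can then have $\sum_\omega\beta_i(\omega)^2>16gh$. So Lemma 2 applies to at least $r/4$ indices, and the product in (1) is at most $2^r\gamma^{r/4}=\zeta$. The other contributions to (1) tend to zero as $n$ grows. ∎

It is important that the number of questions be only a constant times $h$. Put
$$J=16\cdot2^{Rr}\zeta^{-2},\qquad K=4RrJ\zeta^{-2}.$$
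Call $A$ *representative* if, for every distribution $\nu$ on keys,
$$\mathbb E_{a\in A}\operatorname{adv}(a,\nu)\le\mathbb E_a\operatorname{adv}(a,\nu)+\zeta.$$

LEMMA 4. *A list of $Kh$ independent uniform tests is representative with probability $1-o(1)$.*

*Proof.* We use Maurey's empirical method (Pisier, 1981). Call a distribution *empirical* if it is uniform on a list of $J$ keys. There are at most $2^{2RrhJ}$ such distributions. For any one of them, Hoeffding's inequality shows that the average of $\operatorname{adv}$ over $A$ exceeds its average over all tests by more than $\zeta/2$ with probability at most
$$\exp(-Kh\zeta^2/2)=\exp(-2RrhJ).$$
So with probability $1-o(1)$ this happens for none of them. Fix such an $A$.

Given any $\nu$, form an empirical distribution $\hat\nu$ from $J$ independent draws from $\nu$. For each $a$, the vector $z(a,\tau)$ has at most $2^{Rr}$ values. The expected distance between its distributions under $\nu$ and $\hat\nu$ is therefore at most $\sqrt{2^{Rr}/J}=\zeta/4$. For some $\hat\nu$, the average of this distance over $A$ and its average over all tests have sum at most $\zeta/2$. The lemma follows from (a). ∎

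Now choose independent uniform tables $T_{i,x}$ for $i\in[r]$ and $x\in[M]$, where $M\le\exp(h)$. Each *address* $\mathbf x=(x_1,\dots,x_r)\in[M]^r$ selects a key
$$T_{\mathbf x}=(T_{1,x_1},\dots,T_{r,x_r}).$$
A *strategy* $\mathcal P$ assigns to each address a nonempty set $\mathcal P(\mathbf x)$ of at most $2^h$ predictors. Its *score* is
$$\mathbb E_{\mathbf x}\ \max_{P\in\mathcal P(\mathbf x)}\operatorname{cor}(P,T_{\mathbf x}).$$
Thus a strategy may receive $h$ bits of advice about the tables separately at each address.

LEMMA 5. *Suppose $G$ has value at most $\delta$ and $A$ is representative. A strategy fixed before the tables are drawn has score at least $2^{-r}$ with probability at most $\exp(-grhM/512)$.*

*Proof.* Put $\theta=2^{-r-1}$, which exceeds $3\zeta$. If at least $r/2$ of the tables of a key $\tau$ are independent and uniform, and the rest are fixed, then every predictor $P$ satisfies
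$$\Pr[\operatorname{cor}(P,\tau)\ge\theta]\le\exp(-grh).\tag{2}$$
Otherwise Lemma 3 would apply to the set of keys in this event. Item (c) and representativeness would then give $\theta\le3\zeta$.

Call $\mathbf x$ *successful* if some $P\in\mathcal P(\mathbf x)$ has $\operatorname{cor}(P,T_{\mathbf x})\ge\theta$. If the score is at least $2\theta$, at least a fraction $\theta$ of the addresses are successful.

In a sequence of addresses, call the $i$th coordinate of a term *new* if it differs from the $i$th coordinate of every earlier term. Let $N=\lceil M/256\rceil$. After fewer than $N$ terms, the fraction of addresses that would have fewer than $r/2$ new coordinates is at most
$$2^r\,256^{-r/2}=2^{-3r}<\theta.$$
A score of at least $2\theta$ therefore yields a sequence of $N$ successful addresses, each with at least $r/2$ new coordinates.

Fix any sequence of $N$ addresses with this condition on new coordinates, and reveal its tables in order. By (2), each address is successful with conditional probability at most $2^h\exp(-grh)$. There are at most $M^{rN}$ sequences. Since $\ln M\le h$ and $g\ge4$, the probability in question is at most
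$$\big(M^r2^h\exp(-grh)\big)^N\le\exp(-grhN/2)\le\exp(-grhM/512).\qquad∎$$

**The reduction.** The constant $R$ will be chosen at the end, in terms of $C$ alone. Take $r=R^2$, and obtain $G$ from Fact A. Let $j$ be least such that $Q=q^{2j}\ge K2^{Rr}n^4$, and put
$$\lambda=\Big\lfloor\frac{Q}{K2^{Rr}n}\Big\rfloor,\qquad m=4j,\qquad M=q^m=Q^2,\qquad k=2j+rm.$$
Then $\lambda\ge n^3$ and $M\le\exp(h)$. Identify $[M]$ with $U^m$. Draw a list $A$ of $Kh$ random tests, and draw the tables $T_{i,x}$. The number $K2^{Rr}h$ of questions satisfies
$$Q/2\le K2^{Rr}h\le Q.\tag{3}$$
So we may give each question a distinct *name* $(\xi,\eta)\in U^j\times U^j$, independently of the tables.

Write each string of length $k$ as
$$\xi\,x_1x_2\cdots x_r\,\eta,\qquad \xi,\eta\in U^j,\quad x_i\in U^m.$$
Call it *valid* if its ends $(\xi,\eta)$ name a question valid for $T_{\mathbf x}$. The sample $S$ marks the valid strings with answer $+1$ positive. It marks every other nonnull string of length at most $k$ negative.

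This sample is uniform-complete. Since $q^k=Q^{2r+1}$, it can be written down in polynomial time. Uniform choices can be simulated by coin tosses with negligible error. We put
$$t=\lceil c_2r^2hM/\log q\rceil,$$
where $c_2$ is the absolute constant supplied by the next proof.

LEMMA 6. *If $G$ has value $1$, then for all choices of $A$ and the tables, the set of positive strings is denoted by an expression of size at most $t$ that uses only $\vee$, $\wedge$ and concatenation.*

*Proof.* All expressions in this proof use only these three operations.

First, every subset of $U^m$ has an expression of size $O(M/\log q)$, by the method of Lupanov (1956). For a subset of $U^2$, divide the possible second letters into $\lceil q/l\rceil$ groups of at most $l=\lceil\frac12\log q\rceil$ letters. For one group, classify the first letters according to which letters of the group may follow them. Writing one product for each class costs at most $q+l2^l=O(q)$ letters. The total over all groups is $O(q^2/\log q)$. For a subset of $U^m$, branch on the first $m-2$ letters, at a cost of at most $2q^{m-2}$, and describe the resulting $q^{m-2}$ subsets of $U^2$.

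Second, any condition on the ends alone is a union of sets $\xi U^{rm}\eta$. It has an expression of size $O(Qkq)$, which is $O(M/\log q)$ for large $n$.

Third, let $W\subseteq\Omega$, let $i\in[r]$, and let $\kappa$ map names of questions to $W$. We call the sign $T_{i,x_i}(\kappa(\xi,\eta))$ a *lookup in $W$*. The strings on which it is defined and equals $b$ form the set
$$\bigvee_{\omega\in W}\Big(\{\kappa(\xi,\eta)=\omega\}\ \wedge\ U^{j+(i-1)m}\cdot\{x:T_{i,x}(\omega)=b\}\cdot U^{(r-i)m+j}\Big).$$
This has an expression of size $O(|W|M/\log q)$. Both values of $b$ are available. So, on strings whose ends name a question, any formula in lookups and conditions on the ends can be translated by pushing its negations to the leaves. The resulting size is the sum of the costs of the leaves.

A question is valid if and only if, for all $i$ and $\sigma$,
$$\mu_{i,\sigma}\,z_\sigma(p_i,T_{i,x_i})=\mu_{i,1}\,z_1(p_i,T_{i,x_i}).$$
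Each of these $rR$ conditions involves four lookups in $\Omega$ and one sign determined by the ends. Validity therefore costs
$$O(rR\cdot RhM/\log q)=O(r^2hM/\log q).$$

Let $\varphi$ satisfy every edge, and let $W$ consist of the $2h$ cells $(v,\varphi(v),y)$. If $p_i$ has edge $(u,v)$ and $\sigma=\varphi(u)$, then on a valid string
$$b_i=\mu_{i,\sigma}\,T_{i,x_i}(u,\varphi(u),y_\sigma)\,T_{i,x_i}(v,\varphi(v),y'_\sigma).$$
So the answer is a product of $2r$ lookups in $W$ and one sign determined by the ends. Repeated halving gives a formula with $O(r^2)$ leaves for a product of $2r+1$ signs. Its translation has size $O(r^2hM/\log q)$. We intersect it with the expression for validity. ∎

**The lower bound.** A *fragment* is a generalized expression that may have two variables $Y,Z$ among its leaves. Its size is its number of leaves. When languages are substituted for the variables, a fragment denotes a language. Induction on the fragment shows:

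(d) whether $w$ belongs to this language depends only on which factors of $w$ belong to the substituted languages.

Call a language *flat* if it contains all of $U^k$ or none of $U^k$. An *instance* of a fragment is a subset of $U^k$ obtained by substituting flat languages for the variables and restricting the result to $U^k$. The flat languages are arbitrary on shorter strings.

The next lemma cuts an expression into pieces, much as Impagliazzo, Meka, and Zuckerman (2012) cut a formula. It shows that, once the behavior of the pieces on shorter strings is given, they interact only through a small formula.

LEMMA 7. *Let $B$ and $s$ be positive integers, and let $E$ be a generalized expression of size at most $Bs$. On $U^k$, membership in $L(E)$ is computed by a formula with at most $8B$ leaves, each of which tests membership in an instance of a fragment of size at most $3s$.*

*Proof.* We may assume that $E$ has size greater than $s$. Call a node of its syntax tree *large* if its subexpression has size greater than $s$. A large node with no large child is a *bottom*, and one with two large children is a *fork*.

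The subexpressions at the bottoms are disjoint, so there are at most $B$ bottoms and fewer than $B$ forks. The subexpression at a bottom has size at most $2s$.

The other large nodes form at most $2B$ paths, each ending just above a bottom or a fork. Give each such node a weight equal to the size of its child that is not large, or zero if the node is unary. Each weight is at most $s$, and their sum is at most $Bs$. Cut each path greedily into segments of weight at most $2s$, all but the last of weight at least $s$. There are at most $3B$ segments. A segment, with the small subexpressions attached to it, is a fragment $F(Y)$ of size at most $2s+1$ in which $Y$ occurs once.

We build the formula from the bottoms upward. Each bottom supplies one leaf. For a language $X$, write $X_0=X\setminus U^k$ and $X_1=X\cup U^k$. Both are flat.

Consider a segment $F$, and let $X$ be the language of the large node just below it. Let $w\in U^k$. By (d), $F(X)$ agrees at $w$ with $F(X_1)$ if $w\in X$, and with $F(X_0)$ otherwise. If $Y$ lies under an even number of negations, then $F$ is monotone, and on $U^k$ we have
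$$F(X)=F(X_0)\cup\big(F(X_1)\cap X\big).$$
If the number is odd, then $F$ reverses inclusions, and on $U^k$ we have
$$F(X)=F(X_1)\cup\big(F(X_0)\setminus X\big).$$
In either case we use the formula for $X$ once and add two leaves.

Now consider a fork whose children denote $X$ and $X'$. A union needs no new leaf. For a concatenation, the set $X\cdot X'$ agrees on $U^k$ with the union of $X_0\cdot X_0'$, of $X$ if $\Lambda\in X'$, and of $X'$ if $\Lambda\in X$. We use the formula for each child at most once and add one leaf, an instance of $Y\cdot Z$.

The number of leaves is at most $B+6B+B$. ∎

LEMMA 8. *There is an absolute constant $c_3$ with the following property. Suppose that*
$$g\ge c_3C\log R,\qquad q\ge32rK2^{Rr},\tag{4}$$
*and that $G$ has value at most $\delta$. Then with probability $1-o(1)$ no generalized expression of size at most $Ct$ agrees with $S$.*

*Proof.* By Lemma 4 we may fix a representative $A$. Taking $c_3$ large ensures that $R$ exceeds any absolute constant we need. Put
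$$d=\Big\lfloor\frac r{4\log r}\Big\rfloor,\qquad B=\Big\lfloor\frac{d^2}{8c_1^2}\Big\rfloor,\qquad s=\Big\lceil\frac{Ct}B\Big\rceil.$$
We identify a set with the function that is $+1$ on it and $-1$ elsewhere.

Let $\Phi$ be a list of at most $d$ reduced fragments, each of size at most $3s$. Choose an instance of each, multiply these functions, and multiply the result by an arbitrary constant sign. Restricting this function to the strings with address $\mathbf x$ gives a predictor. Let $\mathcal P_\Phi(\mathbf x)$ be the set of all predictors obtained in this way. It does not depend on the tables.

We claim that $\mathcal P_\Phi$ is a strategy. Fix $\mathbf x$, and count the factors of length less than $k$ of the $Q$ strings $\xi x_1\cdots x_r\eta$. A factor that meets both ends is determined by a nonnull suffix of $\xi$ and a nonnull prefix of $\eta$, not both of length $j$. The number of these is at most
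$$(q+q^2+\dots+q^j)^2-Q\le Q\Big(\frac{q^2}{(q-1)^2}-1\Big)\le\frac{3Q}q.$$
The other factors number at most $(k+1)^2\sqrt Q$, which is at most $Q/q$ for large $n$.

By (d), a flat language affects the predictor only through these at most $4Q/q$ strings, and through one further bit saying whether it contains $U^k$. At most $2d$ flat languages are involved. Hence, by (3) and (4),
$$\log|\mathcal P_\Phi(\mathbf x)|\le1+2d(4Q/q+1)\le h/2+2d+1\le h.$$
This proves the claim.

Apply Lemma 1 with the two variables counted as letters. The natural logarithm of the number of lists $\Phi$ is
$$O(ds\log q)=O(Cr^2hM/d)=O(C\,rhM\log R).$$
For large $c_3$ this is at most $grhM/1024$. By Lemma 5 and a union bound, with probability $1-o(1)$ every strategy $\mathcal P_\Phi$ has score less than $2^{-r}$.

Suppose that this event occurs and that an expression of size at most $Ct$ agrees with $S$. Apply Lemma 7, and reduce the resulting fragments by Lemma 1. We now extract a correlated product of leaves, following Tal (2017); see also Kabanets et al. (2020).

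Treat the leaves of the formula as distinct variables. Fact B gives an approximating polynomial of degree at most $c_1\sqrt{8B}\le d$. It has at most
$$(8B+1)^d\le r^{2d}\le2^{r/2}$$
monomials. Its values are bounded by $4/3$ in absolute value, and therefore so are its coefficients.

On each valid string, the value of this polynomial times the answer is at least $2/3$. So some monomial, or its negative, has correlation at least $2^{-r/2-1}\ge2^{-r}$ with the answer on a uniformly random valid string. Every address has the same number of valid strings. If $\Phi$ lists the fragments in this monomial, it follows that $\mathcal P_\Phi$ has score at least $2^{-r}$. This is a contradiction. ∎

To finish, let $R$ be the least power of $7$ that is greater than $1$ and satisfies the first inequality in (4). Since $g=2^{-56}R^{c_0/2}$ and $C\ge2$, we have $R\le C^{O(1)}$. Also $32rK2^{Rr}=2^{O(R^3)}$. So the second inequality in (4) holds whenever $q\ge2^{C^c}$, for a suitable absolute constant $c$. Lemmas 6 and 8 now give Theorem 3. ∎

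The two cases of Theorem 3 concern different classes of expressions, so the theorem applies to every class between them.

COROLLARY 1. *Let $C$ and $q$ be as in Theorem 3. Consider any class of generalized expressions containing all those built with $\vee$, $\wedge$ and concatenation. It is NP-hard under randomized reductions to approximate within a factor $C$ the least size of an expression in the class that agrees with a uniform-complete sample. This includes star-free expressions with negation, and regular expressions with intersection.*

The expression of Lemma 6 denotes exactly the positive strings, and any expression denoting that set agrees with $S$. This gives a second consequence.

COROLLARY 2. *For the same alphabets, classes and reductions, it is NP-hard to approximate within a factor $C$ the least size of an expression denoting a finite language, given as a list of strings or by a deterministic automaton.*

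## 4. Inference over Two Letters

When some strings may be left unclassified, an expression need not recognize validity. Lemma 5 with $r=1$ is then sufficient.

THEOREM 4. *Fix $\epsilon>0$ and $C\ge1$. Given an $x^\epsilon$-incomplete sample $S$ over $\{0,1\}$ and an integer $t$, it is NP-hard under randomized reductions to distinguish the following cases:*

(i) *some ordinary expression of size at most $t$ agrees with $S$;*

(ii) *no generalized expression of size at most $Ct$ agrees with $S$.*

*Proof.* Let $U=\{0,1\}$. Obtain $G$ from Fact A, with $R$ sufficiently large in terms of $C$. Take $r=1$, $\lambda=n^3$, $j=\lceil\log(2Rh)\rceil$ and $M=2^j$. Identify $[M]$ with $U^j$. Draw a list of $Kh$ random tests, each now a single probe, and random tables $T_x$ for $x\in U^j$.

Give each cell $\omega$ a distinct code $\langle\omega\rangle\in U^j$, and code the two signs by the two letters. Consider a question $(p,\mu)$, and let $\omega_\sigma,\omega'_\sigma$ be the cells read for $z_\sigma$. Its code at address $x$ is the concatenation of the $R$ blocks
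$$\langle\omega_\sigma\rangle\,x\,\langle\omega'_\sigma\rangle\,x\,\langle\mu_\sigma\rangle\qquad(\sigma=1,\dots,R).$$
The code has length $k=R(4j+1)$. Given the tables, it determines whether the question is valid for $T_x$ and, if so, its answer.

We pad with a prefix, as Angluin does. Let $s=\lceil(k+1)/\epsilon\rceil$. The domain of $S$ consists of all nonnull strings of length at most $s+k$, except those of the form $1^sw$ where $w$ is not the code of a valid question. The positive strings are those $1^sw$ for which the answer is $+1$. Fewer than $2^{k+1}\le(2^{s+k+1})^\epsilon$ strings are omitted. Thus $S$ is $x^\epsilon$-incomplete, and its length is polynomial in $n$.

Suppose that $\varphi$ satisfies every edge, and let $W$ again consist of the $2h$ cells $(v,\varphi(v),y)$. For $b=\pm1$, the set
$$N_b=\{\langle\omega\rangle x:\ \omega\in W,\ T_x(\omega)=b\}$$
is either empty or has an ordinary expression of size $O(hM)$. Omitting empty terms, form
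$$1^s\,(U^{4j+1})^*\Big(\bigvee_{b,b'\in\{\pm1\}}N_b\,N_{b'}\,\langle bb'\rangle\Big)(U^{4j+1})^*.$$
A block matches the middle factor exactly when both its cells lie in $W$ and $\mu_\sigma z_\sigma=+1$. If a valid question with edge $(u,v)$ has answer $+1$, its block $\sigma=\varphi(u)$ matches. If it has answer $-1$, no block matches. So this expression agrees with $S$. Its size is at most $t=c_4hM$, for an absolute integer constant $c_4$.

Suppose instead that $G$ has value at most $\delta$. By Lemma 4 we may assume that the list is representative. Each generalized expression defines a strategy with one predictor at each address: predict $+1$ if the expression accepts the padded code. If the expression agrees with $S$, this strategy has score $1$. By Lemmas 1 and 5, the probability that some expression of size at most $Ct$ agrees with $S$ is at most
$$\exp\big(O(ChM)-ghM/512\big).$$
This tends to zero when $R$ is sufficiently large in terms of $C$. ∎

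COROLLARY 3. *Over two letters, deciding whether a sample agrees with a regular expression with negation of at most a given size is NP-complete under randomized reductions.*

## 5. Remarks and Conclusions

The results do not depend on measuring size by letters. Suppose each letter and operator, and each occurrence of a constant for $\emptyset$ or $\{\Lambda\}$, has a fixed positive cost, as in Valizadeh et al. (2024). The expressions we construct have cost proportional to their size. Conversely, each constant can be replaced by a generalized expression of size two. So the gaps in Theorems 3 and 4 change by at most a factor depending on the costs.

Theorem 3 needs a very large alphabet, and we have not proved it for two letters. The size of the alphabet is used only in Lemma 8, to make the shorter factors few in comparison with the questions. Over two letters they are at least as numerous. Theorem 3 also makes no claim about ordinary expressions, since Lemma 6 uses intersection.

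Both reductions are randomized, whereas that of Theorem 2 is deterministic. We do not know whether randomness can be avoided. For the minimization of circuits from full truth tables, a deterministic many-one reduction from SAT would separate $EXP$ from $ZPP$ (Murray and Williams, 2017).
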